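# The Price of Truthful Binary Classification: A Trichotomy of Universal Welfare and Payment Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

An accuracy auction selects a classifier using participants' reported values for a correct prediction, and charges payments to keep the reports truthful. Existing payment bounds concern particular selection rules. For every measurable library of binary classifiers, we determine which rates of welfare regret and expected total payment a truthful mechanism can guarantee together. Participants are iid, their features and labels are public, and their values are private and bounded. They share one classifier, which may lie outside the library, and constants may depend on the population.

There are three cases. Without an infinite Littlestone tree, regret and payment can both vanish at any prescribed subexponential rate. With an infinite Littlestone tree but no infinite VC–Littlestone tree, regret $\varepsilon_n$ and payment $r_n$ are achievable exactly when $\varepsilon_n=\Omega(n^{-1/2})$ and $\varepsilon_nr_n=\Omega(1)$. With an infinite VC–Littlestone tree, no regret rate is achievable. In particular, a consistent truthful mechanism with bounded expected payments on every population exists if and only if the library has no infinite Littlestone tree.

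## 1 Introduction

Two equally good classifiers can be correct for different people. A platform choosing between them would like to know how much each person values a correct prediction, and it generally needs payments to find out. Sadi et al. (2026) introduced accuracy auctions for this purpose. They showed that, under regularity assumptions, regularized linear classifiers collect a bounded expected total payment however many people take part.

*The Price of Predictive Multiplicity* (Anonymous, 2026) showed that this can fail once welfare must converge to the optimum. For two constant classifiers and fair labels, every consistent Gibbs rule with a predetermined temperature has diverging payments along even sample sizes. Both results concern a given rule. They leave open whether growing payments are a defect of the rule or a necessary cost of the library.

We answer this question for all truthful mechanisms and all measurable libraries of at least two binary classifiers. As in both papers, the population is fixed while the number $n$ of iid participants grows, and constants may depend on the population. Features and labels are public, and values are bounded. Everyone receives the same classifier, which need not belong to the library. The answer depends on two trees from the theory of universal learning (Bousquet et al., 2021).

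| Library | Examples | Achievable regret $\varepsilon_n\to0$ and payment $r_n$ |
|---|---|---|
| No infinite Littlestone tree | Finite libraries; monotone classifiers on $\mathbb N^d$ | $\varepsilon_n,\ r_n\ge e^{-o(n)}$ |
| Infinite Littlestone tree, no infinite VC–Littlestone tree | Thresholds on $\mathbb R$; halfspaces | $\varepsilon_n=\Omega(n^{-1/2})$ and $\varepsilon_nr_n=\Omega(1)$ |
| Infinite VC–Littlestone tree | Decision trees of unbounded size on $\mathbb R$ | None |

The divergence for two constant classifiers can therefore be avoided by changing the rule. For thresholds on the line, every consistent truthful mechanism has unbounded expected payments on some population with countably many features. The dividing line can be stated in terms of multiplicity: unbounded payments are unavoidable exactly when some population has uncountably many optimal classifiers, counting limits of library members.

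We make three contributions toward this characterization, which is stated in Section 3. First, we prove a payment lower bound for every truthful mechanism, even one that knows the law of features and labels (Section 4). Second, we construct a deterministic auction for the first case. With overwhelming probability it attains the optimal welfare and charges nobody (Section 5). Third, we construct a universally truthful auction that matches the lower bound throughout the second case, with no logarithmic loss (Section 6).

## 2 Problem Formulation

Features lie in a Polish space $\mathcal X$ and labels in $\{0,1\}$. The library $H=\{h_\theta:\theta\in\Theta\}$ has at least two members. It is *measurable*: $\Theta$ is Polish and $(\theta,x)\mapsto h_\theta(x)$ is Borel. A population $P$ is a law of $(X,Y,v)$ with $v\in[0,1]$.

For each $n$, a mechanism receives the public pairs $(x_i,y_i)$, reports $b_i\in[0,1]$, and a random seed. It returns one classifier $\hat h$ and payments $p_i$, through universally measurable maps. It may depend on $H$ but not on $P$. Participant $i$ has utility
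$$v_ia_i(\hat h)-p_i,\qquad a_i(h)=\mathbf 1\{h(x_i)=y_i\}.$$
The mechanism is *truthful* if reporting $v_i$ maximizes expected utility over the seed, whatever the other inputs. It is *universally truthful* if this holds for each seed, and *proper* if always $\hat h\in H$.

**Rates.** Let $W(h)=\mathbb E[v\mathbf 1\{h(X)=Y\}]$ and $W^*=\sup_{h\in H}W(h)$. For $n$ iid participants who report truthfully, define the regret and the total payment by
$$L_n(P)=W^*-\mathbb E\,W(\hat h),\qquad R_n=\sum_i|p_i|.$$
The absolute values let the lower bounds cover subsidies. Our own mechanisms satisfy $0\le p_i\le b_ia_i$.

A mechanism is *consistent* if $\limsup_nL_n(P)\le0$ for every $P$. A pair of positive sequences $(\varepsilon_n,r_n)$ with $\varepsilon_n\to0$ is *achievable* if one truthful mechanism satisfies, for every $P$ and some finite $C_P$,
$$L_n(P)\le C_P\,\varepsilon_n,\qquad \mathbb E_PR_n\le C_P\,r_n\qquad\text{for all }n.$$

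**Trees and limits.** An *infinite Littlestone tree* is an infinite complete binary tree with a feature at each node and the labels $0,1$ on its two outgoing edges. Each finite path from the root must agree with some $h\in H$. An *infinite VC–Littlestone (VCL) tree* is defined in the same way, except that a node at depth $k\ge0$ carries $k+1$ features and has one child for each labeling of them. An infinite VCL tree contains an infinite Littlestone tree.

Write $\|f-g\|=P(f(X)\ne g(X))$. The *limit classifiers* are the members of the closure of $H$ in this distance, identified up to null sets. One is *optimal* if its welfare is $W^*$.

**Score rules.** Both of our auctions use a finite list of candidate labelings of the bidders. The list does not depend on the reports. Candidate $c$ has score $\gamma_c+\sum_i\gamma_{i,c}b_ia_i(c)$, with report-independent coefficients and $\gamma_{i,c}\ge0$. The highest score wins, and ties follow a fixed order.

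Raising $b_i$ lowers no score and leaves the candidates that are wrong for $i$ unchanged. Correctness is therefore nondecreasing in one's own report. Charging each correct bidder her critical report is universally truthful (Myerson, 1981), and
$$0\le p_i\le b_i\,[a_i(b)-a_i(0,b_{-i})],\tag{1}$$
where $a_i(b)$ is her correctness at the profile $b$. Participants whose reports are ignored pay nothing.

## 3 Achievable welfare and payment rates

**Theorem 1 (Trichotomy).** *Let $H$ be a measurable binary library with $|H|\ge2$, and let $\varepsilon_n,r_n>0$ with $\varepsilon_n\to0$.*

1. *If $H$ has no infinite Littlestone tree, the pair is achievable if and only if $\min(\varepsilon_n,r_n)=e^{-o(n)}$.*
2. *If $H$ has an infinite Littlestone tree but no infinite VCL tree, the pair is achievable if and only if*
$$\liminf_n\sqrt n\,\varepsilon_n>0\qquad\text{and}\qquad\liminf_n\varepsilon_nr_n>0.$$
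3. *If $H$ has an infinite VCL tree, no pair is achievable.*

*Every achievable pair is achieved by a universally truthful mechanism with $0\le p_i\le b_ia_i$.*

The conditions on regret alone match the known limits on learning without incentives (Bousquet et al., 2021; Hanneke & Moran, 2026), and case 3 follows directly from that work. The new content is the payment condition and its truthful attainment. In case 2, the regret rate $n^{-1/2}$ costs order $\sqrt n$, and payments can be reduced only by accepting proportionally more regret.

**Corollary 1 (Consistency with bounded payments).** *For such a library, the following are equivalent.*

- *(a) $H$ has no infinite Littlestone tree.*
- *(b) Every population has at most countably many optimal limit classifiers.*
- *(c) Some deterministic, proper, truthful and consistent mechanism has $\mathbb E_PR_n\to0$ for every $P$.*
- *(d) Some truthful and consistent mechanism has $\sup_n\mathbb E_PR_n<\infty$ for every $P$.*

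Thus expected payments that can be kept bounded on every population can also be driven to zero. Appendix E derives both statements from the next three sections.

## 4 Payment lower bounds

### 4.1 One contested feature

Let $\mu$ have full support on a countable set $D\subseteq\mathcal X$. Draw $X\sim\mu$ and an independent fair label $Y$. Each $x\in D$ has an activity $\beta_x\in[0,1]$ and a tilt $t_x\in[-\frac12,\frac12]$. Given $X=x$ and $Y$, the value is zero with probability $1-\beta_x$. Otherwise:

- if $Y=0$, then $v=\frac34$;
- if $Y=1$, then $v=1$ with probability $(1+t_x)/2$, and $v=\frac12$ with the remaining probability.

Predicting $1$ instead of $0$ at $x$ changes welfare by $\mu(x)\beta_xt_x/8$. The public data carry no information about which label is better.

**Lemma 1 (Error or payment).** *Fix a truthful mechanism, a sample size $n$, a feature $x$ with $\beta_x>0$, and all parameters except $t=t_x$. For each $\delta\in(0,\frac12]$, at least one of the following holds.*

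- *(A) For some $t\in\{-\delta,\delta\}$, the mechanism gives $x$ the worse label with probability at least $1/4$.*
- *(B) We have $\delta>1/(4\sqrt n)$, and $\mathbb E_tR_n\ge1/(16\delta)$ for some $t$ with $0<|t|<\delta$.*

An accurate mechanism must change its decision as $t$ crosses a short interval. The rate of change is proportional to the total influence of the participants at $x$ on their own predictions. Truthfulness makes them pay for that influence.

### 4.2 A single hard population

The expensive tilt in Lemma 1 depends on $n$. An infinite Littlestone tree lets us place infinitely many such tilts in one population.

**Theorem 2 (Unavoidable payments).** *Suppose $H$ has an infinite Littlestone tree. There is a countably supported law of $(X,Y)$ such that the following hold for every truthful mechanism.*

- *(a) If the mechanism is consistent, some population with this public law has $\limsup_n\mathbb ER_n=\infty$.*
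- *(b) If $\varepsilon_n\to0$, and $\liminf\sqrt n\,\varepsilon_n=0$ or $\liminf\varepsilon_nr_n=0$, some population with this public law has*
$$\limsup_n\ \max\{L_n/\varepsilon_n,\ \mathbb ER_n/r_n\}=\infty.$$

*In both populations, all optimal limit classifiers agree on all participants with positive value.*

The last property is the beneficiary consensus condition of Anonymous (2026), applied to limit classifiers. That condition makes Gibbs payments vanish for finite libraries. Theorem 2 shows that no consistent truthful mechanism extends the guarantee to thresholds or halfspaces.

The upper limit in (a) cannot be replaced by a lower limit.

**Proposition 1 (Cheap sample sizes).** *Every library admits a deterministic, truthful, consistent mechanism, not necessarily proper, with $\liminf_n\mathbb E_PR_n=0$ for every $P$.*

Appendix B proves the results of this section.

## 5 Vanishing payments

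Consider first the two constant classifiers. Predict $1$ unless the total report for label $0$ exceeds that for label $1$ by more than $n^{2/3}$. Someone pays only if this difference is within $1$ of $n^{2/3}$. Its mean is a fixed multiple of $n$, possibly zero, so Hoeffding's inequality makes expected payments vanish on every population. The rule is also consistent.

For a general library we need an order of precedence among the classifiers. This is harder, because the library may be uncountable, its optimum may not be attained, and uniform convergence may be arbitrarily slow. We learn the order from public features.

If $H$ has no infinite Littlestone tree, there is a learner $\Psi$ whose error on any realizable distribution is exactly zero with probability tending to one (Fact 1 in Appendix A). For a feature distribution $Q$, let $\nu_Q$ be the law of the following random classifier. Draw $\ell\ge1$ with probability $2^{-\ell}$, draw $\ell$ iid features from $Q$, label them by fair coins, and apply $\Psi$.

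**Ranked Accuracy Auction.** Fix a sequence with $\log n\le\varphi_n=o(n)$, and put $m=\lfloor n/2\rfloor$. The first $m$ participants are *builders* and the next $m$ are *bidders*. Only the bidders' reports are used.

1. Let $\hat\nu=\nu_Q$, where $Q$ is the empirical law of the builders' features. For a labeling $c$ of the bidders, let $w(c)$ be the $\hat\nu$-mass of the classifiers that produce $c$.
2. Let $N$ be the number of labelings of the bidders realized by $H$. The candidates are those with $w(c)>0$. Rank them $1,2,\dots$ by decreasing $w$, breaking ties lexicographically.
3. With $s_b(c)=\sum_{\text{bidders}}b_ia_i(c)$, select the candidate $\hat c$ that maximizes
$$s_b(c)-\lambda\operatorname{rank}(c),\qquad\lambda=3\sqrt{m\log N}+4\sqrt{m\varphi_n}+2,\tag{2}$$
and charge critical payments.
4. Output the $\hat\nu$-weighted majority vote of the classifiers that produce $\hat c$. The *proper variant* instead outputs a member of $H$ that produces $\hat c$.

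If $n=1$ or there is no candidate, output a fixed member of $H$ and charge nothing. The measure $\hat\nu$ is evaluated rather than sampled, so the auction is deterministic.

**Theorem 3 (Optimal welfare without payments).** *Suppose $H$ has no infinite Littlestone tree. The Ranked Accuracy Auction is truthful. For every $P$, with probability at least $1-C_Pe^{-2\varphi_n}$, nobody pays and $W(\hat h)=W^*$. Consequently, $L_n(P)$ and $\mathbb E_PR_n$ are at most $C_Pe^{-\varphi_n}$. The proper variant is truthful and consistent, and has the same payments.*

Every limit classifier is an atom of $\nu_{P_X}$, where $P_X$ is the feature law. Only finitely many atoms can rank ahead of a given one, so the top of the list behaves like a finite library. The first optimal candidate beats earlier candidates through its welfare, and later ones through the penalty. Appendix C gives the proof.

## 6 Attaining the tradeoff

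If $H$ has no infinite VCL tree, realizable data eventually yield a *forbidden pattern*. This is a map $\Gamma:\mathcal X^\tau\to\{0,1\}^\tau$ that almost surely differs from the true labels of $\tau$ fresh features (Fact 2 in Appendix A). The labelings that avoid $\Gamma$ have VC dimension below $\tau$.

The required $\tau$ depends on the population. We therefore try many patterns, and give the more complex ones smaller panels of bidders.

**Panel Accuracy Auction.** Fix $n\ge2$ and $\varepsilon\in[n^{-1/2},1]$. Use $\lfloor n/2\rfloor$ builders and $k=\lceil n/2\rceil$ bidders. Take disjoint batches of builders of sizes $1,\dots,J$, where $J=\lfloor\sqrt{\lfloor n/2\rfloor}\rfloor$.

1. For each $j\le J$, draw $\ell\ge1$ with probability $2^{-\ell}$. Label the first $\min(\ell,j)$ features of batch $j$ by fair coins, and obtain $(\tau_j,\Gamma_j)$ from Fact 2.
2. For finite $U\subset\mathcal X$, let $\mathcal C_j(U)$ contain the zero labeling and every labeling of $U$ that differs from $\Gamma_j$ on each $\tau_j$-tuple of distinct points.
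3. Put $m_j=1/(8j^6\varepsilon^2)$ and $\pi_j=m_j/(k+1)$, so $\pi_j\le1/(4j^6)$. Independently assign each bidder to at most one panel, choosing panel $j$ with probability $2\pi_j$. A fair coin makes each panel member *active*. Let $A_j$ be the set of active members of panel $j$.
4. For finite $U$ containing the bidders' features, let $c^U$ be the labeling in the pair $(j,c)$, $c\in\mathcal C_j(U)$, that maximizes
$$s_j(c)-j^9\varepsilon,\qquad s_j(c)=\frac1{m_j}\sum_{i\in A_j}b_ia_i(c).\tag{3}$$
Break ties by $j$, and then lexicographically using a fixed Borel linear order on $\mathcal X$.
5. Let $U_0$ be the set of bidders' features. Output $\hat h(x)=c^{U_0\cup\{x\}}(x)$, and charge critical payments.

On the bidders, $\hat h$ equals $c^{U_0}$, so this is a score rule.

**Theorem 4 (Matching upper bound).** *Suppose $H$ has no infinite VCL tree. The Panel Accuracy Auction is universally truthful. On every input, its total payment averaged over the seed is at most $C/\varepsilon$, for an absolute constant $C$. For every $P$, it has $L_n(P)\le C_P\,\varepsilon$, where $C_P$ does not depend on $n$ or $\varepsilon$.*

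*If $H$ has finite VC dimension $d$, a proper variant has expected payment at most $C\sqrt d/\varepsilon$ and regret at most $C\sqrt d\,\varepsilon$.*

Being inactive has the same effect as reporting zero. By (1), a panel's expected bill is then at most the correlation between its coins and its members' correctness. This is bounded by a Rademacher average, and the panel sizes make these bounds summable. Appendix D gives the proof.

## 7 Related work

Sadi et al. (2026) bound payments through algorithmic stability. Their constant bound for regularized linear classifiers assumes bounded features, a bounded feature density and a nonzero signal, and it does not assert consistency. They also prove a linear lower bound for nearest neighbors. Anonymous (2026) analyzes Gibbs selection from a finite library and relates its payments to a generalization gap. Our payment bound in Theorem 4 applies a similar idea to the mechanism's own coins. In public choice, Rob (1982) studies the pivotal mechanism's taxes in large populations, and Green & Laffont (1977) run that mechanism on a sample.

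The two trees and their learning strategies are due to Bousquet et al. (2021), building on Littlestone (1988). Hanneke & Moran (2026) determine the agnostic universal rates. Like us, they relabel batches in the manner of Hopkins et al. (2022) and learn from the classes induced by forbidden patterns. Their setting has no incentive constraints or payments.

Several other ingredients have precedents. That online learners can output one fixed hypothesis with positive probability is the idea behind global stability (Bun et al., 2020). The margin in (2) is the device of Hodges' superefficient estimator (Le Cam, 1953). The derivative calculation in Lemma 1 is a form of Russo's formula (Russo, 1981). Lemma 2 below is essentially a consequence of Talagrand's (1987) description of Glivenko–Cantelli classes, and we include a direct proof.

## 8 Discussion and Conclusion

For measurable binary libraries, truthful and consistent selection can be asymptotically free exactly when multiplicity is countable on every population. Otherwise, whenever a regret rate is achievable, the best accompanying payment rate is its reciprocal.

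The results have four limits.

- The constants depend on the population, so Theorem 3 gives no uniform guarantee at a fixed sample size.
- The hard population in Theorem 2 depends on the mechanism and has repeated features. We do not settle the case of proper mechanisms restricted to populations with a feature density.
- Corollary 1 holds for proper mechanisms, as does case 2 of Theorem 1 at finite VC dimension. The other regret rates are proved with classifiers that may lie outside the library.
- We make no claim of computational efficiency.

## A Learning-theoretic tools

### A.1 Cited results

A law of $(X,Y)$ is *realizable* if the infimum of the error over $H$ is zero. Facts 1–3 are from Bousquet et al. (2021), Sections 4 and 5 and Theorem 1.9 respectively.

**Fact 1.** If $H$ has no infinite Littlestone tree, there is a universally measurable map $\Psi$ from finite labeled sequences to classifiers with the following property. On $\ell$ iid examples from any realizable law, its output has error zero with probability tending to one as $\ell\to\infty$.

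**Fact 2.** If $H$ has no infinite VCL tree, there is a universally measurable map sending each labeled sequence of length $\ell$ to an integer $1\le\tau\le\ell+1$ and a function $\Gamma:\mathcal X^\tau\to\{0,1\}^\tau$, with the following property. On $\ell$ iid examples from any realizable law, with probability tending to one, fresh iid examples almost surely satisfy $\Gamma(X_1',\dots,X_\tau')\ne(Y_1',\dots,Y_\tau')$.

**Fact 3.** Suppose $H$ has an infinite VCL tree, and let $\psi(n)\to0$. For every learner, randomized or not, there are a realizable law and $C,c>0$ such that the expected error is at least $C\psi(cn)$ for infinitely many $n$.

**Fact 4** (Mohri et al., 2018, Theorems 3.3 and 3.7). Take a measurable class of $[0,1]$-valued functions and iid $Z_1,\dots,Z_m$. Let $N$ be the number of distinct value vectors of the class on this sample. With probability at least $1-4e^{-2\varphi}$, every $f$ in the class satisfies
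$$\Big|\sum_if(Z_i)-m\,\mathbb Ef\Big|\le3\sqrt{m\log N}+3\sqrt{m\varphi}.$$

**Fact 5** (chaining and the VC covering bound; van der Vaart & Wellner, 1996, Section 2.2 and Theorem 2.6.4). Let $\mathcal A\subseteq\{0,1\}^k$ have VC dimension at most $d$, where $d\ge1$. For real numbers $z_i$ and independent fair signs $\sigma_i$,
$$\mathbb E\max_{a\in\mathcal A}\Big(\sum_i\sigma_iz_ia_i\Big)^2\le Cd\sum_iz_i^2.$$

The set of finite labeled sequences realized by $H$ is analytic. By the Jankov–von Neumann theorem, a realizing member of $H$ can be selected in a universally measurable way. The proper variants use such a selection.

### A.2 Existence of an optimal limit classifier

**Lemma 2.** *Suppose $H$ has no infinite VCL tree, and fix $P$. The number $N_m$ of labelings of $m$ iid features realized by $H$ satisfies $\mathbb EN_m=e^{o(m)}$. Moreover, an optimal limit classifier $g^*$ exists.*

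*Proof.* For a finite tuple $U$, let $\theta_k(U)$ be the probability that $H$ shatters $(U,X_1,\dots,X_k)$. Call $U$ *rich* if $\limsup_k\theta_k(U)^{1/k}>0$.

Suppose no extension $(U,x)$ is rich. Fix $\eta>0$, and let $B_k=\{x:\theta_k(U,x)>\eta^k\}$. Each $x$ lies in finitely many $B_k$, so $P_X(B_k)\to0$. Among $k+1$ sampled points, either all lie in $B_k$ or some point lies outside. Hence
$$\theta_{k+1}(U)\le P_X(B_k)^{k+1}+(k+1)\eta^k.$$
Since $\eta$ is arbitrary, $U$ is not rich. Thus every rich tuple has a rich extension.

If the empty tuple were rich, we would obtain an infinite sequence with every prefix shattered. Its consecutive blocks of lengths $1,2,\dots$ would form an infinite VCL tree. Therefore $\theta_k(\varnothing)\le C_\eta\eta^k$ for every $\eta>0$. A set of binary vectors has at most as many members as shattered coordinate sets (Pajor, 1985), so
$$\mathbb EN_m\le\sum_k\binom mk\theta_k(\varnothing)\le C_\eta(1+\eta)^m.$$
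This proves the first claim.

Suppose $H$ had infinitely many members at pairwise distance at least $\delta>0$. Any $\lfloor e^{\delta m/2}\rfloor$ of them would have distinct labelings with probability at least $1/2$, contradicting the first claim. So $H$ is totally bounded, and its closure in $L^1(P_X)$ is compact. Since $|W(f)-W(g)|\le\|f-g\|$, the supremum $W^*$ is attained there. □

For any limit classifier $g$, the law of $(X,g(X))$ is realizable. Its labeling of $m$ iid features is also almost surely realized by $H$, because each $h\in H$ reproduces it with probability at least $1-m\|h-g\|$.

## B Proofs of the lower bounds

### B.1 Proof of Lemma 1

Put $\pi=\mu(x)\beta_x$ and $F(t)=\Pr_t(\hat h(x)=1)$, which is a polynomial in $t$. Only two types $(X,Y,v)$ have probabilities that depend on $t$. They are $(x,1,1)$ and $(x,1,\frac12)$, with probabilities $\pi(1+t)/4$ and $\pi(1-t)/4$. Both are at least $\pi/8$.

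Suppose participant $i$ has public data $(x,1)$ and reports $b$, while the others are iid and truthful. Let $\alpha_i(b)$ be her probability of a correct prediction and $\bar p_i(b)$ her expected payment. She is correct exactly when $\hat h(x)=1$. Differentiating the product measure therefore gives
$$F'(t)=\frac\pi4\sum_i\big[\alpha_i(1)-\alpha_i(\tfrac12)\big].$$

Assume $\mathbb E_tR_n<\infty$, since otherwise (4) below is trivial. A participant of value $\frac12$ must not gain by reporting $1$, so
$$\bar p_i(1)-\bar p_i(\tfrac12)\ge\tfrac12\big[\alpha_i(1)-\alpha_i(\tfrac12)\big].$$
It follows that
$$\mathbb E_tR_n\ge\frac\pi8\sum_i\big(|\bar p_i(1)|+|\bar p_i(\tfrac12)|\big)\ge\frac{F'(t)}4.\tag{4}$$

The Fisher information of one participant is $\pi/(2(1-t^2))\le1$. By Cauchy–Schwarz, $|F'(t)|\le\sqrt n$.

If (A) fails, then $F(\delta)-F(-\delta)>1/2$. So $F'(t)>1/(4\delta)$ for some $|t|<\delta$, and by continuity we may take $t\ne0$. The bound $|F'|\le\sqrt n$ and (4) give (B). □

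### B.2 Proof of Theorem 2

Let $D$ be the set of features in the tree, and fix $\mu$ with full support on $D$. Start with all activities zero and $n_0=1$.

**Construction.** At stage $k$ we have followed a path $(x_1,y_1),\dots,(x_{k-1},y_{k-1})$ to a node $x_k$. Both labels at $x_k$ are compatible with the path, so $x_k$ differs from the earlier features. Set $\beta_{x_k}=1/(2n_{k-1})$ and $\pi_k=\mu(x_k)\beta_{x_k}$. Below we choose $n_k>n_{k-1}$ and a nonzero tilt $t_k$ at $x_k$. We then follow the edge $y_k=\mathbf 1\{t_k>0\}$.

Let $P_k$ be the population after $k$ stages, and $P$ the population with all stages applied. Every finite part of the path is realized by $H$. Hence every classifier $h$, in the library or not, satisfies under $P$
$$W^*-W(h)=\sum_{l\ge1}\frac{\pi_l|t_l|}8\,\mathbf 1\{h(x_l)\ne y_l\}.\tag{5}$$
Under $P_k$ the same identity holds with $l\le k$, for either sign of $t_k$. Positive values occur only on the path, so (5) proves the consensus claim.

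Later stages alter at most a fraction $1/(2n_k)$ of the mass of any type. Thus $P\ge(1-\frac1{2n_k})P_k$ as measures, and $P^{\otimes n_k}\ge\frac12P_k^{\otimes n_k}$. The total $R_n$ and all terms of (5) are nonnegative, so
$$\mathbb E_PR_{n_k}\ge\tfrac12\,\mathbb E_{P_k}R_{n_k},\qquad L_{n_k}(P)\ge\tfrac12L_{n_k}(P_k).\tag{6}$$
Finally, if alternative (A) of Lemma 1 holds at $x_k$, the corresponding tilt gives regret at least $\pi_k\delta/32$.

**Part (a).** Take $\delta=1/(16k)$. By consistency on the two populations with tilts $\pm\delta$, alternative (A) fails for all large $n$. Choose such an $n_k$, and take $t_k$ from (B). By (6), $\mathbb E_PR_{n_k}\ge k/2$.

**Part (b).** Put $\delta=32k\varepsilon_n/\pi_k$. By assumption, we can choose $n=n_k>n_{k-1}$ so that $\delta\le\frac12$ and
$$\delta\le\frac1{4\sqrt n}\qquad\text{or}\qquad\frac1{16\delta}\ge kr_n.$$
If (A) holds, its tilt gives $L_n(P_k)\ge k\varepsilon_n$. Otherwise (B) holds. This excludes the first displayed option, so its tilt gives $\mathbb E_{P_k}R_n\ge kr_n$. By (6), the maximum in the theorem is at least $k/2$ at $n_k$. □

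### B.3 Proof of Proposition 1

Let $g_1,g_2,\dots$ be the indicators of a countable algebra that generates the Borel sets. They are dense among classifiers for every $P$. For $n\ge3$, put $K=\lfloor\log n\rfloor$, and let $\ell\in\{1,\dots,K^2\}$ be congruent to $n$ modulo $K^2$. Select the $g_j$, $j\le K$, that maximizes
$$\frac1n\sum_ib_ia_i(g_j)-\frac{j\ell}{K^4},$$
and charge critical payments. The penalties are at most $1/K$, so density and Hoeffding's inequality give consistency.

Fix $P$ and $K$. For each pair of candidates, at most one $\ell$ brings their population scores $W(g_j)-j\ell/K^4$ strictly within $1/(2K^4)$ of each other. There are fewer than $K^2$ pairs, so some $\ell$ separates all of them.

For large $K$, this $\ell$ occurs at some $n$ with $\lfloor\log n\rfloor=K$. At that $n$, all empirical scores are within $1/(8K^4)$ of their means, except with probability $2Ke^{-n/(32K^8)}$. The winner then leads by at least $1/(4K^4)>1/n$, and nobody pays. Hence $\mathbb ER_n\le2nKe^{-n/(32K^8)}\to0$ along these sample sizes. □

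## C Proof of Theorem 3

Both variants agree with $\hat c$ on the bidders. They therefore implement the same score rule, are truthful, and have equal payments.

Fix $P$ and take $g^*$ from Lemma 2. Write $\nu=\nu_{P_X}$ and $u=\sqrt{m\varphi_n}$, and let $s$ denote $s_b$ at truthful reports. We may assume $n$ is large, by increasing $C_P$.

### C.1 Atoms

Regard $\nu$ as a measure on the separable space of classifiers modulo null sets.

**Every limit classifier $g$ is an atom of $\nu$.** By Fact 1, for some $\ell$ the learner recovers $g$ from $\ell$ examples labeled by $g$ with probability at least $1/2$. The length $\ell$ is drawn with probability $2^{-\ell}$, and the coins match $g$ with probability $2^{-\ell}$. So $\nu\{g\}\ge4^{-\ell}/2$.

Put $q=\nu\{g^*\}$. Choose a finite set $G\ni g^*$ of atoms so that the squared masses of all other atoms sum to less than $q^2/32$. Fix a representative of each, and write $f\notin G$ when $f$ has positive distance from all of them. By continuity of measure, some $\gamma>0$ satisfies
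$$(\nu\otimes\nu)\{(f,f'):f\notin G,\ \|f-f'\|\le\gamma\}<q^2/32.\tag{7}$$
Let $\Delta$ be the smallest nonzero value of $|W(g)-W^*|$ on $G$, or $1$ if there is none.

### C.2 A good event

With probability at least $1-C_Pe^{-2\varphi_n}$, all of the following hold.

- (E1) $\hat\nu\{f:\|f-g^*\|=0\}\ge q/2$.
- (E2) $(\hat\nu\otimes\hat\nu)\{(f,f'):f\notin G,\ f=f'\text{ on all bidders}\}<q^2/8$.
- (E3) Distinct members of $G$ label the bidders differently. Each $f$ of positive $\hat\nu$-mass at distance zero from some $g\in G$ labels them as $g$ does. The labeling by $g^*$ is realized by $H$.
- (E4) $|s(g)-mW(g)|\le u$ for all $g\in G$.
- (E5) $|s(h)-mW(h)|\le\lambda-u-2$ for all $h\in H$.
- (E6) $\lambda|G|<m\Delta$.

We verify these in turn. Since $\varphi_n=o(n)$, failure probabilities that are exponentially small in $m$ fit within the stated bound.

Changing one builder changes $\hat\nu$ by at most $\sum_\ell2^{-\ell}\ell/m=2/m$ in total variation, and changes $\hat\nu\otimes\hat\nu$ by at most $4/m$. One or two draws from $\hat\nu$ use some builder twice with probability $O(1/m)$. On any fixed set, the means of these measures are therefore within $O(1/m)$ of $\nu$ and $\nu\otimes\nu$. By the bounded differences inequality, outside an exponentially unlikely event, (E1) holds and the set in (7) has $\hat\nu\otimes\hat\nu$-mass below $q^2/16$.

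Given the builders, a pair at distance above $\gamma$ agrees on all bidders with probability at most $e^{-\gamma m}$. By Markov's inequality, such agreeing pairs have mass below $q^2/16$, except with probability $16e^{-\gamma m}/q^2$. Together these bounds give (E2).

The first part of (E3) fails with exponentially small probability because $G$ is finite. The second holds almost surely because $\hat\nu$ is countably supported and independent of the bidders. The third was noted after Lemma 2.

Hoeffding's inequality gives (E4), and Fact 4 gives (E5). For each $\eta>0$, Lemma 2 and Markov's inequality give $\Pr(\log N\ge\eta m)\le e^{-\eta m+o(m)}$. Since $u=o(m)$, this gives (E6).

### C.3 The top of the ranking

Work on the good event, and call a candidate *heavy* if $w(c)\ge q/2$. For a heavy $c$, let $w'(c)$ be the part of $w(c)$ that comes from classifiers $f\notin G$. By (E2),
$$w'(c)\,w(c)<q^2/8\le w(c)^2/2.$$
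So more than half of $w(c)$ comes from $G$. By (E3), all of that part comes from a single $g_c\in G$, whose labeling is $c$. Thus there are at most $|G|$ heavy candidates, and the majority vote for a heavy $c$ equals $g_c$ almost everywhere.

Every candidate is realized by $H$, so (E5) gives
$$s(c)\le mW^*+\lambda-u-2.\tag{8}$$
For heavy $c$, (E4), (8) and (E6) give $W(g_c)<W^*+\Delta$. Hence $W(g_c)=W^*$ or $W(g_c)\le W^*-\Delta$.

By (E1) and (E3), the labeling by $g^*$ is a heavy candidate. Let $c^\circ$ be the first heavy candidate in the ranking with $W(g_{c^\circ})=W^*$. All earlier candidates are heavy, so its rank is at most $|G|$. By (E4), $s(c^\circ)\ge mW^*-u$. We compare its objective (2) with the others.

- A later candidate has an extra penalty of at least $\lambda$. By (8), $c^\circ$ leads it by at least $2$.
- An earlier candidate has $s(c)\le m(W^*-\Delta)+u$. So $c^\circ$ leads it by at least $m\Delta-2u-\lambda(|G|-1)>\lambda-2u\ge2$.

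Setting one report to zero changes each lead by at most $1$, so $c^\circ$ still wins. By (1), nobody pays. The majority vote has welfare $W(g_{c^\circ})=W^*$.

Off the good event, the welfare loss is at most $1$ and $R_n\le n\le e^{\varphi_n}$. This gives both expectation bounds.

For the proper variant, (E5) and $s(c^\circ)\ge mW^*-u$ give $W(\hat h)\ge W^*-\lambda/m$ on the good event. Lemma 2 and Jensen's inequality give $\mathbb E\lambda=o(m)$, which proves consistency. □

## D Proof of Theorem 4

The auction is a score rule, so it is universally truthful. The labelings that avoid $\Gamma_j$ shatter no $\tau_j$ points, and adding one labeling raises the VC dimension by at most one. So $\mathcal C_j(U)$ has VC dimension at most $j+1$. The same bound holds for its correctness vectors, which are obtained by restricting, repeating and flipping coordinates.

### D.1 Payments

Fix the input, the patterns, the panel assignments, and all activity coins outside panel $j$. For a member $i$ of this panel, let $\sigma_i=1$ if she is active and $\sigma_i=-1$ otherwise. Let $a_i^+$ and $a_i^-$ be her correctness in these two cases, with the other coins fixed.

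An inactive member pays nothing and produces the same scores as an active member who reports zero. By (1),
$$\mathbb E_{\sigma_i}p_i\le\tfrac12(a_i^+-a_i^-)=\mathbb E_{\sigma_i}\big[\sigma_ia_i(\hat h)\big].$$

The best candidate with index different from $j$ does not depend on this panel's coins. As these coins vary, the winning labeling therefore stays in $\mathcal C_j(U_0)$ together with at most one fixed labeling. This set has VC dimension at most $j+2$. If the panel has $M_j$ members, Fact 5 gives
$$\mathbb E_\sigma\sum_{i\in\text{panel }j}p_i\le\mathbb E_\sigma\max_c\sum_{i\in\text{panel }j}\sigma_ia_i(c)\le C\sqrt{jM_j}.$$
Since $\mathbb EM_j\le2m_j$, the expected total payment is at most
$$C\sum_j\sqrt{2jm_j}\le\frac C\varepsilon\sum_jj^{-5/2}=O(1/\varepsilon).$$

### D.2 Welfare

Condition on the builders and the patterns. For the analysis, add a bidder $k+1$ drawn from $P$, and assign her by the same random rule. Let $U$ be the set of all $k+1$ bidders' features, and let $(\hat\jmath,\hat c)$ maximize (3) on $U$.

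Let $A_0$ be the set of bidders who are active in no panel. Put $\pi_0=1-\sum_{j\ge1}\pi_j\ge\frac12$ and $m_0=(k+1)\pi_0$, so that $m_0\ge n/4\ge m_j$. Define $s_0$ from $A_0$ and $m_0$ as in (3).

Conditional on $k+1\in A_0$, the scores are those of the real auction, and $\hat c(X_{k+1})=\hat h(X_{k+1})$. The enlarged experiment is symmetric in its bidders. Therefore
$$\mathbb E\,s_0(\hat c)=\mathbb E\big[v_{k+1}a_{k+1}(\hat c)\mid k+1\in A_0\big]=\mathbb E\,W(\hat h).\tag{9}$$

Let $D_j=\max_{c\in\mathcal C_j(U)}|s_j(c)-s_0(c)|$. We have $s_j(c)-s_0(c)=\sum_i\zeta_iv_ia_i(c)$, where
$$\zeta_i=\frac{\mathbf 1\{i\in A_j\}}{m_j}-\frac{\mathbf 1\{i\in A_0\}}{m_0}.$$
Given the data, the $\zeta_i$ are independent and centered, and $\sum_i\mathbb E\zeta_i^2=1/m_j+1/m_0$. Symmetrization and Fact 5 give $\mathbb ED_j^2\le Cj^7\varepsilon^2$.

Put $Z=\sum_j(D_j-j^9\varepsilon)_+$. The inequality $(z-a)_+\le z^2/(4a)$ for $a>0$ gives
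$$\mathbb EZ\le C\varepsilon\sum_jj^{-2}=O(\varepsilon).$$
For every candidate $(j,c)$, the choice of the winner implies
$$s_0(\hat c)\ge s_{\hat\jmath}(\hat c)-\hat\jmath^{\,9}\varepsilon-Z\ge s_j(c)-j^9\varepsilon-Z.\tag{10}$$

Take $g^*$ from Lemma 2. Call $j$ *valid* if $\Gamma_j$ almost surely differs from the $g^*$-labels of $\tau_j$ fresh features. Validity is determined by the variables on which we conditioned. If $j$ is valid, the restriction of $g^*$ to $U$ almost surely lies in $\mathcal C_j(U)$, and $\mathbb Es_j(g^*)=W^*$. By (9) and (10), the conditional regret is then at most $(j^9+C)\varepsilon$.

Now remove the conditioning. By Fact 2, there is an $\ell_0$ such that $\ell_0$ examples labeled by $g^*$ yield a valid pattern with probability at least $1/2$. Each index $j\ge\ell_0$ is therefore valid with probability at least $q=4^{-\ell_0}/2$, independently of the others. The first valid index $j^*$ has a geometric tail, so $\mathbb E[(j^*)^9;\ j^*\le J]\le C_P$.

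The probability that no index is valid is at most $(1-q)^{J-\ell_0}\le C_Pn^{-1/2}\le C_P\varepsilon$. In that case the regret is at most $1$. Altogether, $L_n(P)\le C_P\varepsilon$.

### D.3 The proper variant

Use only panel $1$, let $\mathcal C_1(U_0)$ be the labelings realized by $H$, and output a member of $H$ with the winning labeling. The argument of D.1 gives expected payment at most $C\sqrt d/\varepsilon$.

The output maximizes empirical welfare on $M\sim\mathrm{Bin}(k,\pi_1)$ iid participants. By symmetrization and Fact 5, its regret given $M$ is at most $C\sqrt{d/(M+1)}$. Since $\mathbb E[1/(M+1)]\le1/m_1=8\varepsilon^2$, the regret is $O(\sqrt d\,\varepsilon)$. □

## E Proofs of the characterizations

### E.1 Proof of Theorem 1

**Case 1.** For sufficiency, apply Theorem 3 with $\varphi_n=\max\{\log n,\log(1/\varepsilon_n),\log(1/r_n)\}$.

For necessity, choose $x$ on which two members of $H$ disagree. Let $P_t$ be the population of Section 4.1 with $D=\{x\}$ and $\beta_x=1$. For $|t|\le\delta\le\frac12$,
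$$(1-\delta)P_0\le P_t\le(1+\delta)P_0.$$

Under $P_0$, some label is assigned to $x$ with probability at least $1/2$. It is the worse label under one of $P_{\pm\delta}$, so
$$\max\{L_n(P_\delta),L_n(P_{-\delta})\}\ge\frac\delta{16}(1-\delta)^n.$$

A mechanism achieving the pair is consistent, so alternative (B) of Lemma 1 holds for large $n$. It gives $\mathbb E_tR_n\ge1/8$ for some $|t|<\delta$, and hence $\mathbb E_0R_n\ge(1+\delta)^{-n}/8$. Both bounds hold for every $\delta$, so $\min(\varepsilon_n,r_n)=e^{-o(n)}$.

**Case 2.** Necessity is Theorem 2(b). For sufficiency, apply Theorem 4 with $\varepsilon=\min\{1,\max(\varepsilon_n,n^{-1/2})\}$. The two conditions give $\varepsilon=O(\varepsilon_n)$ and $1/\varepsilon=O(r_n)$. For $n=1$, output a fixed classifier without charge.

**Case 3.** When $v\equiv1$, a mechanism is a learner, and on a realizable law its regret is its expected error. Apply Fact 3 with $\psi(z)=\min\{1,\sup_{k\ge\sqrt z}\sqrt{\varepsilon_k}\}$. For large $n$ we have $\psi(cn)\ge\sqrt{\varepsilon_n}$, so $L_n/\varepsilon_n$ is unbounded on some population. □

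### E.2 Proof of Corollary 1

The proper variant in Theorem 3 shows that (a) implies both (c) and (d). By Theorem 2(a), each of (c) and (d) implies (a).

Under (a), Appendix C.1 shows that every limit classifier is an atom of one probability measure. There are at most countably many atoms, which gives (b).

Suppose (a) fails. Give every feature of the tree positive mass, use independent fair labels, and set $v\equiv1$. All classifiers then have welfare $1/2$. For each infinite path, choose members of $H$ that realize longer and longer prefixes. A diagonal subsequence converges on the countable support to a limit classifier that follows the whole path. Distinct paths disagree at a node of positive mass. There are thus uncountably many optimal limit classifiers, and (b) fails. □
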